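# Separation, complexity and learning of pseudo-independent Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-independent (PI) model, variables that are marginally independent are collectively dependent. Such models violate the composition property, so d-separation cannot describe their independencies, and the usual parameter count overstates their complexity. This paper studies *PI networks*, each consisting of a directed acyclic graph and an arbitrary list of marginal independencies. All variables are finite and all distributions strictly positive. We give a formula that bounds the number of independent parameters of every PI network. The formula is exact if and only if the model is smooth, and this holds if and only if the network passes a polynomial-time graphical test. We call such networks *regular*. For regular networks we prove that a polynomial-time extension of d-separation finds exactly the conditional independencies of the model, for all cardinalities, and that almost every distribution in the model is faithful to it. If families have at most $r$ variables, with $r$ fixed, a regular model can be recovered from a faithful distribution by $O(n^{2r-1})$ exact independency tests, without a known variable ordering. Without regularity, the criterion remains sound but can be incomplete, and computing the complexity is NP-hard.

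## 1. Introduction

Methods for learning Bayesian networks [1,2] rely on three facts. First, d-separation finds exactly the independencies that a directed acyclic graph (DAG) implies [3,4], and almost every distribution of the network has no others [5]. Second, the number of parameters can be read from the graph. Third, a faithful network with small families can be recovered by polynomially many independency tests [2].

Pseudo-independent (PI) models [6] fall outside this theory. In the simplest one, a noisy parity of three bits, each bit is independent of each of the other two but depends on the pair. This violates composition, a property shared by the separation criteria of DAGs, undirected graphs and mixed graphs [7]. When PI submodels are embedded in a network, their marginal independencies combine with the conditional independencies of the graph, and produce further independencies that neither source implies alone.

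Earlier work treats parts of this problem. To obtain a scoring metric for learning, Lee and Xiang [8] counted the parameters of atomic partial PI models by eliminating cells from a hypercube. A companion paper considers non-atomic models [9]. For marginal independencies alone, implication is fully understood [10,11], and so is the dimension of the model [12–14]. Marginal log-linear parameters give a sufficient condition for smoothness, with a parameter count, for certain lists of conditional independencies [15]. In general, however, implication between conditional independencies is undecidable [16,17], even when the premises come from two DAGs [18]. On the learning side, a sound orientation rule is known for interactions among three variables [19]. The sparsest permutation method also tolerates failures of faithfulness, but searches over all orderings [20].

This paper extends all three facts to networks with embedded PI submodels. We take any DAG and any list of marginal independencies, over finite variables with strictly positive distributions. Theorem 14 gives a complexity formula and determines exactly when it is correct. The condition, called regularity, is checkable in polynomial time. It holds, for example, whenever the list declares variables independent of subsets of their parents. Theorem 15 gives a sound and complete separation criterion for every regular network. Theorem 22 recovers a regular model with bounded families in polynomial time, from exact tests on a faithful distribution. Corollary 23 shows that the formula gives a consistent scoring metric for such distributions.

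With an empty list, Theorem 15 gives back the completeness theorems of [4,5]. With a complete graph, Theorem 14 gives back the counts of [8,14].

Several ingredients have precedents. Our parameter sets generalize the characteristic imset of a DAG [21] and the connected sets of [11,14]. Rule R2 below is related to collapsibility [22]. Its combination with rule R3 resembles the removal of a fresh random mask in the verification of cryptographic programs [23]. The learning algorithm uses arc reversal [24] and successive removal of sinks [25]. The main new step is the completeness proof. It must exclude accidental cancellations, although the listed independencies tie each conditional table to the tables above it.

## 2. Background

Let $V$ be a set of $n$ variables. Variable $v$, also written $X_v$, has the space $\{1,\dots,D_v\}$ with $D_v\ge2$. Every joint probability distribution (JPD) in this paper is strictly positive. For disjoint sets, $I(A,B\mid C)$ means that $A$ and $B$ are conditionally independent given $C$. It is trivially true if $A$ or $B$ is empty.

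In a DAG, $\mathrm{pa}(v)$ is the set of parents of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ is the *family* of $v$. The *moral graph* joins two variables if they lie in a common family. A JPD $P$ *factorizes* over the DAG if $P=\prod_vP(v\mid\mathrm{pa}(v))$.

We use two standard facts [1,3]. Factorization is equivalent to the independency of each variable from its other nondescendants given its parents, and also to the same condition for its predecessors in a topological ordering. If $P$ factorizes and $C$ separates $A$ from $B$ in the moral graph, then $I(A,B\mid C)$ holds.

**Definition 1 (PI network).** A *PI network* $N=(G,L)$ consists of a DAG $G$ over $V$ and a list $L$ of unordered pairs $(A,B)$ of disjoint subsets of $V$. Its *model* $M(N)$ is the set of JPDs that factorize over $G$ and satisfy $I(A,B\mid\emptyset)$ for every listed pair. Its *complexity* $\omega(N)$ is the dimension of $M(N)$.

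The model is cut out of the open probability simplex by polynomial equations, and dimension is meant in the semialgebraic sense. The *restriction* of a pair $(A,B)$ to a set $S$ is $(A\cap S,B\cap S)$. We fix a topological ordering of $G$ and write $V_j$ for its first $j$ variables.

**Definition 2 (Parameter set and hypercube count).** A listed pair $(A,B)$ *splits* a set $S$ if $S\subseteq A\cup B$ and $S$ meets both $A$ and $B$. A set is *unsplit* if no listed pair splits it. A *parameter set* is an unsplit set $S$ such that $v\in S\subseteq\mathrm{fa}(v)$ for some $v$. This $v$ is necessarily the last variable of $S$. With $\mathcal A(N)$ denoting the collection of parameter sets, the *hypercube count* is

$$h(N)=\sum_{S\in\mathcal A(N)}\ \prod_{i\in S}(D_i-1).\tag{1}$$

Each term counts the cells of a hypercube that has been shortened by one along every axis, as in [8]. The next lemma is a basic property of marginal independency [11,14].

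**Lemma 3 (Unsplit part).** *A union of unsplit sets with a common variable is unsplit. Hence, for $v\in S$, there is a largest unsplit subset $S^v$ of $S$ containing $v$. Every JPD that satisfies $L$ satisfies $I(S^v,S\setminus S^v\mid\emptyset)$.*

**Proof.** Suppose $(A,B)$ splits such a union, with the common variable in $A$. Each of the unsplit sets lies in $A\cup B$ and meets $A$, so it lies in $A$. Then the union misses $B$, a contradiction.

The last claim is trivial if $S$ is unsplit. Otherwise let $(A,B)$ split $S$, with $v\in A$. Then $S^v=(S\cap A)^v$, and induction on $|S|$ gives

$$P(S)=P(S\cap A)P(S\cap B)=P(S^v)\,P((S\cap A)\setminus S^v)\,P(S\cap B).\qquad\square$$

We describe tables by centered moments. For $t<D_i$, let $e_{i,t}=\mathbf 1[X_i=t]-P(X_i=t)$. For a set $S$, let $\mu_S$ be the array with entries

$$\mu_S(x)=E\prod_{i\in S}e_{i,x_i}\qquad(x_i<D_i\text{ for all }i\in S).$$

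Thus $\mu_\emptyset=1$ and $\mu_{\{i\}}=0$. Products of arrays are outer products.

The constant function and the $e_{i,t}$ form a basis of the functions of $X_i$. So, once the centers are fixed, real tables over a set $F$ correspond linearly and bijectively to collections $(\mu_S)_{S\subseteq F}$. It also follows that

$$I(A,B\mid\emptyset)\iff\mu_S=\mu_{S\cap A}\,\mu_{S\cap B}\ \text{ for all }S\subseteq A\cup B.\tag{2}$$

## 3. Parameterization of PI networks

We first enclose the model in a set that always has $h(N)$ free parameters.

**Definition 4 (Envelope).** The *envelope* $\widehat M(N)$ is the set of JPDs that factorize over $G$ and satisfy

$$\mu_S=\mu_{S^v}\,\mu_{S\setminus S^v}\qquad\text{whenever }v\in S\subseteq\mathrm{fa}(v).\tag{3}$$

Its *coordinates* are the marginals $P(X_v=t)$ for $t<D_v$, together with the entries of $\mu_S$ for all parameter sets with $|S|\ge2$.

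**Lemma 5 (Hypercube coordinates).** *The envelope contains $M(N)$, and in particular every product JPD. The coordinates map it bijectively onto an open subset of $\mathbb R^{h(N)}$, and the inverse is a rational map without poles on that subset. Thus the envelope is a smooth submanifold of dimension $h(N)$.*

**Proof.** The containment follows from Lemma 3 and (2).

For the rest, use induction along the ordering. Suppose the JPD of the predecessors of $v$ has been constructed, and choose values for the coordinates whose last variable is $v$. Every $\mu_S$ with $S\subseteq\mathrm{fa}(v)$ is then prescribed. If $v\notin S$, it comes from the earlier JPD. If $S=\{v\}$, it is zero. If $S$ is a larger unsplit set containing $v$, it consists of coordinates. In the remaining case it is given by (3).

These moments determine a unique real table over $\mathrm{fa}(v)$. Its entries are polynomials in the earlier JPD and the new coordinates, and it has the prescribed marginals on $\mathrm{pa}(v)$ and on $v$. Positivity of the table is an open condition. When it holds, division by $P(\mathrm{pa}(v))$ gives the only possible $P(v\mid\mathrm{pa}(v))$, and the extended JPD satisfies (3). $\square$

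Inside a family, Eq. (3) enforces the listed independencies provided that the parents already obey them.

**Lemma 6 (From parents to family).** *If $P\in\widehat M(N)$ satisfies the restrictions of all listed pairs to $\mathrm{pa}(v)$, then it satisfies their restrictions to $\mathrm{fa}(v)$.*

**Proof.** We check (2) for a listed pair $(A,B)$ and a set $S\subseteq(A\cup B)\cap\mathrm{fa}(v)$. The case $v\notin S$ is the hypothesis. Otherwise suppose $v\in A$. Then $S^v=(S\cap A)^v$. Using (3), the hypothesis, and (3) again,

$$\mu_S=\mu_{S^v}\,\mu_{S\setminus S^v}=\mu_{S^v}\,\mu_{(S\cap A)\setminus S^v}\,\mu_{S\cap B}=\mu_{S\cap A}\,\mu_{S\cap B}.\qquad\square$$

**Lemma 7 (Rigidity).** *Let $N$ and $N'$ be PI networks over $V$. If $M(N)\subseteq\widehat M(N')$ and $\omega(N)\ge h(N')$, then $M(N)=\widehat M(N')$.*

**Proof.** In the coordinates of $N'$, the set $M(N)$ is semialgebraic and has full dimension, so it has an interior point. Each polynomial equation defining $M(N)$ becomes a rational function of the coordinates that vanishes on an open set. It therefore vanishes identically. $\square$

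## 4. Separation and complexity of PI networks

The classical criterion discards the variables that are not ancestors of the query and then inspects the moral graph [3]. We add two rules that delete arcs.

**Definition 8 (Reduced graph and PI-separation).** Let $T\subseteq V$. Starting from $G$, apply the following rules until none applies, always giving priority to R1. Families and the moral graph refer to the current DAG.

- **R1.** Delete a variable outside $T$ that has no children.
- **R2.** Delete an arc $u\to v$ if $u\notin T$ and every path from $u$ to $T$ in the moral graph meets $\mathrm{fa}(v)\setminus\{u\}$.
- **R3.** If a listed pair $(A',B')$ splits $\mathrm{fa}(v)$, with $v\in A'$, delete all arcs from $B'$ to $v$.

Any resulting DAG is a *reduced graph for $T$*. Disjoint sets $A$ and $B$ are *PI-separated* by a third disjoint set $C$ if $C$ separates them in the moral graph of some reduced graph for $A\cup B\cup C$.

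Every step deletes a variable or an arc, and R2 is checked by a graph search. A reduced graph can therefore be found in time polynomial in the size of $N$.

**Example 9 (Two overlapping PI families).** Let $G$ have the arcs

$$1\to2,\quad1\to3,\quad2\to5,\quad4\to5,\quad3\to6,\quad5\to6.$$

Let $L$ state that each of $X_5$ and $X_6$ is independent of each single one of its parents.

For the query $I(2,6\mid3)$, R2 deletes $4\to5$ and R1 deletes variable 4. The family $\{2,5\}$ is now split, so R3 deletes $2\to5$. This allows R2 to delete $5\to6$, after which R1 deletes variable 5 and R3 deletes $3\to6$. Variable 6 is isolated, so the query is a PI-separation, although it is not a d-separation.

For the query $I(4,6\mid\emptyset)$, no rule applies, and the two variables stay connected. Informally, variables 2 and 3 each hide variable 4, but they are dependent, so the second can partly undo the first.

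The next lemma shows that reduction does not change the distribution of the queried variables.

**Lemma 10 (Soundness).** *Let $P$ factorize over $G$. Suppose it satisfies the restrictions of the listed pairs to $\mathrm{fa}(v)$ for every $v$ that is in $T$ or is an ancestor of $T$. For a reduced graph $H$ for $T$, put*

$$Q=\prod_{v\in H}P(v\mid\mathrm{pa}_H(v)).$$

*Then $Q$ and $P$ have the same marginals on $T$ and on every family of $H$. In particular, $P$ satisfies $I(A,B\mid C)$ for every PI-separation with $A\cup B\cup C=T$.*

**Proof.** Define $Q$ in the same way for each intermediate DAG. We show that every rule preserves the agreement of the marginals.

Rule R1 sums out a childless variable. Its initial applications remove every variable that is neither in $T$ nor an ancestor of $T$. Rule R3 does not change $Q$, because the hypothesis makes $P(v\mid\mathrm{pa}(v))$ independent of the deleted parents.

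Consider R2 applied to $u\to v$. Let $F$ be the current family of $v$ and let $Z=F\setminus\{u,v\}$. Let $K$ be the set of variables reachable from $u$ in the moral graph without meeting $F\setminus\{u\}$. By the rule, $K\cap T=\emptyset$.

No descendant of $v$ lies in $K$. Indeed, since R1 does not apply, a descendant has a directed path to $T$, and that path avoids $F$. It follows that the family of a descendant of $v$ does not meet $K$ either.

Let $U$ be the set of nondescendants of $v$, excluding $v$. Then $K\subseteq U$, and $Q(U)$ is the product of the factors belonging to $U$. Each of their families that meets $K$ lies in $K\cup Z$. Hence $Q(K\mid U\setminus K)=Q(K\mid Z)$, and

$$\sum_KQ(U)\,Q(v\mid u,Z)=Q(U\setminus K)\sum_uQ(u\mid Z)\,Q(v\mid u,Z)=Q(U\setminus K)\,Q(v\mid Z).$$

Here $Q(v\mid Z)=P(v\mid Z)$, because $Q$ and $P$ agree on $F$. So replacing the factor of $v$ by $P(v\mid Z)$ leaves the marginal on the complement of $K$ unchanged. It also leaves $Q(U)$ unchanged. The set $T$ and every new family lie within one of these two sets.

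The last claim follows because $Q$ factorizes over $H$. $\square$

For the converse, we select families that carry a dependency and contain no redundant part. Variables outside $T$ are called *hidden*.

**Lemma 11 (Connecting collection).** *Let $H$ be a reduced graph for $T=A\cup B\cup C$ in whose moral graph $C$ does not separate $A$ from $B$. There is a collection $\mathcal F$ of families of $H$, each with at least two variables, such that:*

*(a) $\bigcup\mathcal F$ contains some $a\in A$ and some $b\in B$.*

*(b) Any two members are joined by a chain of members in which consecutive ones share a hidden variable.*

*(c) Every hidden variable of $\bigcup\mathcal F$ lies in at least two members.*

*(d) There are no $F\in\mathcal F$ and nonempty $\mathcal E\subseteq\mathcal F\setminus\{F\}$ such that every variable of $(\bigcup\mathcal E)\setminus F$ is hidden and lies in no member of $\mathcal F\setminus\mathcal E$.*

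**Proof.** We use the following property, which implies (c).

(c′) For every $F\in\mathcal F$ and every hidden $u\in F$, some path from $u$ to $T$ meets $F$ only in $u$ and has each of its edges inside a member of $\mathcal F$.

A shortest path from $A$ to $B$ avoiding $C$ has only hidden interior variables. Choose a family containing each of its edges. Then repeatedly add every family of size at least two that shares a hidden variable with a chosen one. The result satisfies (a) and (b).

To check (c′), let $u\in F$ be hidden. If $u$ is a parent in $F$, a path to $T$ avoiding $F\setminus\{u\}$ exists because R2 does not apply. If $u$ is the child, a directed path to $T$ serves, and one exists because R1 does not apply. Stop the path at its first variable in $T$. All earlier variables on it are hidden, so the families containing its edges have been added.

Now let $\mathcal F$ be a smallest collection satisfying (a), (b) and (c′). Suppose $F$ and $\mathcal E$ violate (d), and put $J=(\bigcup\mathcal E)\setminus F$. We show that $\mathcal F\setminus\mathcal E$ has the same three properties.

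Property (a) survives because $J$ is hidden. For (b), replace each member of $\mathcal E$ in a chain by $F$ and merge repetitions. This works because a variable shared between $\mathcal E$ and the other members lies in $F$. For (c′), delete the variables of $J$ from the path. Its ends are not in $J$. Every resulting gap, and every remaining edge supplied by $\mathcal E$, has both ends in $F$. So we obtain a suitable path on a subset of the original variables.

This contradicts minimality. $\square$

The following lemma is the central step. We place a weak collective dependency on each selected family, and make one value of every variable rare. The rarity distinguishes the wanted term from all terms that could cancel it.

**Lemma 12 (No accidental cancellation).** *Suppose $M(N)=\widehat M(N)$, and let $H,A,B,C$ be as in Lemma 11. Then some $P\in M(N)$ violates $I(A,B\mid C)$.*

**Proof.** Take $\mathcal F$, $a$ and $b$ from Lemma 11.

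*Construction.* Let $\pi$ be a product JPD with $\pi(X_i=1)=\eta$ for all $i$, where $0<\eta<1$. Put

$$z_i=\mathbf 1[X_i=1]-\eta,\qquad z_F=\prod_{i\in F}z_i.$$

Introduce a real number $\varepsilon_F$ for each $F\in\mathcal F$. Each such $F$ is a parameter set of $N$, because R3 does not apply to $H$.

Define $P$ through its coordinates. Its one-variable marginals are those of $\pi$. For $F\in\mathcal F$, set

$$\mu_F(x)=\varepsilon_F\,E_\pi\Big[z_F\prod_{i\in F}e_{i,x_i}\Big].$$

All other moment coordinates are zero. By Lemma 5, for fixed $\eta$ and sufficiently small $\varepsilon$, this defines a member of $M(N)$ that depends analytically on $\varepsilon$.

Let $F$ be the family of $v$ in $H$ and let $F^-=F\setminus\{v\}$. Put $\varepsilon_F=0$ if $F\notin\mathcal F$. By (3), $\mu_S=0$ whenever $v\in S\subsetneq F$. Comparing centered moments on the two sides gives

$$P(F)=\pi(v)P(F^-)+\varepsilon_F\,\pi(F)\,z_F.$$

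Let $Q$ be as in Lemma 10. On the variables of $H$, put $f=Q/\pi$, and for a subset $R$ put $f_R=E_\pi[f\mid R]=Q(R)/\pi(R)$. Since $Q$ and $P$ agree on families,

$$f=\prod_{F\in\mathcal F}\Big(1+\frac{\varepsilon_Fz_F}{f_{F^-}}\Big).\tag{4}$$

*A bound on all coefficients.* For nonempty $\mathcal E\subseteq\mathcal F$, let $c(\mathcal E,R)$ be the Taylor coefficient of $\prod_{F\in\mathcal E}\varepsilon_F$ in $f_R$. The constant term of $f_R$ is 1. Expanding the denominators of (4) as geometric series shows that $c(\mathcal E,R)$ is a finite integer combination of terms

$$E_\pi\Big[\prod_{F\in\mathcal E_0}z_F\ \prod_{j=1}^kc(\mathcal E_j,F_j^-)\ \Big|\ R\Big].\tag{5}$$

Here $\mathcal E_0,\dots,\mathcal E_k$ partition $\mathcal E$ into nonempty parts, and each $F_j$ belongs to $\mathcal E_0$. The term with $k=0$ has coefficient 1.

We claim that $c(\mathcal E,R)$ is $\eta^{|(\bigcup\mathcal E)\setminus R|}$ times a polynomial in $\eta$ and the $z_i$ with $i\in R$. Use induction on $|\mathcal E|$. In (5), put

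$$U_0=\bigcup\mathcal E_0,\qquad J_j=\Big(\bigcup\mathcal E_j\Big)\setminus F_j^-.$$

By induction, the integrand is $\eta^{\sum_j|J_j|}$ times a polynomial in $\eta$ and the $z_i$ with $i\in U_0$. This polynomial is divisible by every such $z_i$. For $m\ge1$,

$$E_\pi z_i^m=\eta(1-\eta)^m+(1-\eta)(-\eta)^m\tag{6}$$

is divisible by $\eta$. Therefore (5) is divisible by $\eta$ to the power

$$|U_0\setminus R|+\sum_{j=1}^k|J_j|.\tag{7}$$

The sets $U_0,J_1,\dots,J_k$ cover $\bigcup\mathcal E$, so the claim follows.

*The leading term.* Let $U=\bigcup\mathcal F$ and $s=|U\setminus T|$. Take $\mathcal E=\mathcal F$ and $R=T$.

Suppose a term with $k\ge1$ has exponent (7) equal to $s$. Then the sets $J_j$ are hidden, pairwise disjoint, and disjoint from $U_0$. Every member of $\mathcal F\setminus\mathcal E_1$ lies in $U_0\cup J_2\cup\dots\cup J_k$, so it misses $J_1$. Thus $F_1$ and $\mathcal E_1$ violate (d). Consequently all terms with $k\ge1$ are $O(\eta^{s+1})$.

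In the term with $k=0$, each hidden variable of $U$ occurs at least twice, by (c). For $m\ge2$, expression (6) is $\eta+O(\eta^2)$. Hence

$$c(\mathcal F,T)=\eta^s\prod_{i\in U\cap T}\mathbf 1[X_i=1]+O(\eta^{s+1}).\tag{8}$$

The coefficient of $\prod_{F\in\mathcal F}\varepsilon_F$ in $\log f_T$ is $c(\mathcal F,T)$ plus an integer combination of products $\prod_jc(\mathcal E_j,T)$ over partitions of $\mathcal F$ into two or more parts. By (b), two parts of any such partition share a hidden variable. By the claim, these products are $O(\eta^{s+1})$. So the coefficient in $\log f_T$ also has the form (8).

*Conclusion.* Suppose $I(A,B\mid C)$ held throughout the model. Since $Q(T)=P(T)$, the function $\log f_T$ would be the sum of a function of $A\cup C$ and a function of $B\cup C$. Its mixed difference in $X_a$ and $X_b$ would vanish for all small $\varepsilon$, and so would that of each Taylor coefficient.

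Take this difference between the values 1 and 2, with the other variables of $T$ equal to 1. For the coefficient above it is $\eta^s+O(\eta^{s+1})$, which is nonzero for small $\eta$. $\square$

We can now identify the networks for which the hypercube count is correct. They are those in which the criterion accounts for the listed pairs themselves.

**Definition 13 (Regular network).** A PI network is *regular* if, for every listed pair $(A,B)$ and every $j$, the sets $A\cap V_j$ and $B\cap V_j$ are PI-separated by the empty set.

**Theorem 14 (Complexity of PI networks).** *Every PI network satisfies $\omega(N)\le h(N)$. For any given cardinalities, the following are equivalent:*

*(a) $N$ is regular.*

*(b) $M(N)=\widehat M(N)$.*

*(c) $\omega(N)=h(N)$.*

*(d) $M(N)$ is a $C^1$ submanifold of the open simplex.*

*These conditions do not depend on the cardinalities or on the topological ordering, and they can be decided in polynomial time.*

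**Proof.** The inequality follows from Lemma 5.

(a) implies (b). Let $P\in\widehat M(N)$. We show by induction on $j$ that it satisfies the restrictions of the listed pairs to $V_j$. If this holds for $j-1$, Lemma 6 gives the restrictions to the family of every variable in $V_j$. Lemma 10 then applies to every $T\subseteq V_j$, and regularity gives the statement for $j$.

(b) implies (a). Every restriction of a listed pair holds throughout $M(N)$. By Lemma 12, its two sides are separated in the moral graph of *every* reduced graph for their union.

(b) implies (d) by Lemma 5, and (c) implies (b) by Lemma 7.

(d) implies (c). Let $P_0$ be the uniform JPD. For $S\in\mathcal A(N)$ and functions $\varphi_i$ whose values sum to zero, consider

$$P_0\cdot\Big(1+\varepsilon\prod_{i\in S}\varphi_i(X_i)\Big),\qquad\varepsilon\text{ small}.\tag{9}$$

This JPD factorizes over $G$, with only the table of the last variable of $S$ non-uniform. It also satisfies every listed pair $(A,B)$. If $S\not\subseteq A\cup B$, its marginal on $A\cup B$ is uniform. Otherwise $S$ lies within one side, because it is unsplit.

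The directions of these lines span a space of dimension $\prod_{i\in S}(D_i-1)$, and the spaces for different $S$ are orthogonal. The tangent space of $M(N)$ at $P_0$ therefore has dimension at least $h(N)$.

Finally, (a) does not involve the cardinalities and (c) does not involve the ordering. The proof that (b) implies (a) shows that one reduced graph per restricted pair suffices to test regularity. $\square$

**Theorem 15 (Completeness of PI-separation).** *Let $N$ be regular, with any cardinalities $D_v\ge2$. Then $I(A,B\mid C)$ holds throughout $M(N)$ if and only if $A$ and $B$ are PI-separated by $C$. Every reduced graph gives the same answer, so implication is decidable in polynomial time. For Lebesgue almost all coordinates, the JPD is **faithful** to $N$: its conditional independencies are exactly the PI-separations.*

**Proof.** By Lemma 10, separation in one reduced graph implies that the statement holds throughout the model. By Theorem 14 and Lemma 12, this in turn implies separation in every reduced graph.

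A statement that is not a PI-separation fails somewhere in the model. It can therefore hold only on the zero set of a nonzero rational function of the coordinates. There are finitely many statements, so these sets have a union of measure zero. $\square$

The usual ways of embedding PI submodels always give regular networks.

**Corollary 16 (Local lists are regular).** *A PI network is regular in each of the following cases:*

*(i) Every listed pair has the form $(\{v\},B)$ with $B\subseteq\mathrm{pa}(v)$.*

*(ii) The parents of every variable are pairwise adjacent, as in the DAG of a decomposable Markov network, and every listed pair lies within a family.*

**Proof.** In both cases, any restriction of a listed pair that has two nonempty sides lies in the family of its last variable. Induction on $j$ and Lemma 6 show that every member of the envelope satisfies all restrictions to $V_j$. Apply Theorem 14. $\square$

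**Example 17 (Computing the complexity).** The network of Example 9 is regular by case (i). Its parameter sets are the six singletons and

$$\{1,2\},\quad\{1,3\},\quad\{2,4,5\},\quad\{3,5,6\}.$$

For ternary variables, $\omega=6\cdot2+2\cdot4+2\cdot8=36$. The DAG alone has 52 parameters and a general JPD has 728. By Theorem 15, $I(2,6\mid3)$ always holds and $I(4,6\mid\emptyset)$ almost never does.

Next let $G$ be complete, and let $B_1,\dots,B_m$ partition $V$, with $m\ge2$. Let $L$ state that the blocks become mutually independent when any one variable is removed. This is the constraint used in [8, Lemma 28]. The network is regular by case (ii), and its parameter sets are $V$ and the nonempty subsets of the blocks. Thus

$$\omega=\prod_{i\in V}(D_i-1)+\sum_{j=1}^m\Big(\prod_{i\in B_j}D_i-1\Big),$$

which is the formula of Lee and Xiang.

Regularity cannot be omitted from Theorem 15. In the chain $1\to2\to3\to4$, the listed independency of $X_1$ and $X_3$ implies that of $X_1$ and $X_4$, yet no rule applies for $T=\{1,4\}$. Nor can (1) be replaced by an efficiently computable formula that covers all networks, unless P = NP.

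**Proposition 18 (Complexity without regularity).** *Computing $\omega(N)$ is NP-hard, even for binary variables and a star-shaped DAG.*

**Proof.** Given a graph $\Gamma$ on $m$ vertices, take a binary root $X_0$ with binary children $X_1,\dots,X_m$. List $(\{i\},\{j\})$ for every edge $ij$ of $\Gamma$. Put

$$\beta_i=P(X_i=1\mid X_0=1)-P(X_i=1\mid X_0=2).$$

The covariance of $X_i$ and $X_j$ is $\beta_i\beta_j\operatorname{Var}(X_0)$. So the list holds exactly when $\{i:\beta_i\ne0\}$ is an independent set of $\Gamma$. Hence $\omega(N)=1+m+\alpha(\Gamma)$, where $\alpha(\Gamma)$ is the independence number. $\square$

## 5. Learning regular PI networks

In a PI network, two adjacent variables may be independent, so arcs cannot be found one at a time. We first find the parameter sets and then construct a graph from them. The following lemma allows the graph to change while the model stays fixed.

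**Lemma 19 (Replacing a network).** *Let $N$ be regular. If $M(N)\subseteq M(N')$ and $\mathcal A(N')\subseteq\mathcal A(N)$, then $N'$ is regular and has the same model, parameter sets and faithful JPDs as $N$.*

**Proof.** We have $h(N')\le h(N)=\omega(N)$. Lemma 7 gives $M(N)=M(N')=\widehat M(N')$. Thus $N'$ is regular and $h(N')=h(N)$. Every term of (1) is positive, so the parameter sets coincide. The faithful JPDs coincide by Theorem 15. $\square$

For the rest of this section, $P$ is faithful to a regular network $N$. Every independency of $P$ holds throughout $M(N)$. By Lemma 19, we may therefore assume that $L$ lists all marginal independencies of $P$. Whether a set is split can then be decided by tests within that set.

**Lemma 20 (Recognizing parameter sets).** *Suppose every family has at most $r$ variables. A nonempty set $S$ with $|S|\le r$ is a parameter set if and only if $P$ satisfies no statement $I(A,B\mid C)$ such that*

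$$S\subseteq A\cup B\cup C,\qquad S\cap A\ne\emptyset\ne S\cap B,\qquad|A\cup B\cup C|\le2r-1.$$

**Proof.** Let $S$ be a parameter set, and take $a\in S\cap A$ and $b\in S\cap B$. Consider the JPD (9) with all $\varphi_i$ nonzero. To first order in $\varepsilon$, the logarithm of its marginal on $A\cup B\cup C$ has a nonzero mixed difference in $X_a$ and $X_b$. So the statement fails somewhere in the model, and by faithfulness it fails for $P$.

Suppose $S$ is not a parameter set, and let $v$ be its last variable. If $S\subseteq\mathrm{fa}(v)$, then $S$ is split, which gives a suitable marginal independency. Otherwise use $I(v,\,S\setminus\mathrm{fa}(v)\mid\mathrm{pa}(v))$. This statement involves $|S\cup\mathrm{fa}(v)|\le2r-1$ variables. $\square$

Call $(v,F)$ *removable* if $v\in F\in\mathcal A(N)$ and the parameter sets containing $v$ are exactly the unsplit subsets of $F$ that contain $v$. The next lemma shows that any removable pair may be chosen, so the search never has to backtrack.

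**Lemma 21 (Removable variables can be placed last).** *A removable pair exists. For every removable pair $(v,F)$, there is a regular network with the same list, model and parameter sets as $N$, in which $v$ has no children and has family $F$.*

**Proof.** If $v$ has no children in $G$, then $(v,\mathrm{fa}(v)^v)$ is removable. This proves existence.

Now let $(v,F)$ be any removable pair. First *trim* the graph by replacing every family $\mathrm{fa}(w)$ with $\mathrm{fa}(w)^w$. By Lemma 3, every member of the model still factorizes. The parameter sets are unchanged, so Lemma 19 applies. Every family is now a parameter set.

Suppose $v$ has a child, and let $w$ be its first child in a topological ordering. Both $\mathrm{fa}(v)$ and $\mathrm{fa}(w)$ are parameter sets containing $v$, so they lie in $F$. Their union is unsplit by Lemma 3, and is therefore a parameter set by removability. Its last variable is $w$. Hence

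$$\mathrm{fa}(v)\subseteq\mathrm{fa}(w)\subseteq F.$$

Put $Z=\mathrm{pa}(w)\setminus\{v\}$. This set contains $\mathrm{pa}(v)$ and consists of nondescendants of $v$. For every $P'\in M(N)$ we therefore have

$$P'(v\mid\mathrm{pa}(v))\,P'(w\mid v,Z)=P'(v,w\mid Z)=P'(w\mid Z)\,P'(v\mid w,Z).$$

Give $w$ the parents $Z$, and give $v$ the parents $Z\cup\{w\}$. The new graph is acyclic, since moving $v$ to just after $w$ gives a topological ordering. Every member of $M(N)$ factorizes over it.

The new parameter sets of $w$ are unsplit subsets of its old family containing $w$. The new parameter sets of $v$ are unsplit subsets of $F$ containing $v$. Both kinds already belong to $\mathcal A(N)$, so Lemma 19 applies again. The pair $(v,F)$ remains removable, and $v$ has lost a child.

Alternate trimming and reversal until the graph is trimmed and $v$ has no children. Its family is then the largest parameter set containing $v$, which is $F$. $\square$

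**Theorem 22 (Learning regular PI networks).** *Fix $r\ge2$. Let $P$ be faithful to an unknown regular PI network $N$ whose families have at most $r$ variables. Using $O(n^{2r-1})$ exact independency tests, each involving at most $2r-1$ variables, one can construct in polynomial time a regular PI network with the model $M(N)$. No variable ordering is required.*

**Proof.** Perform all tests involving at most $2r-1$ variables, and proceed as follows.

1. Find the parameter sets by Lemma 20.
2. Find a removable pair $(v,F)$ and record $F\setminus\{v\}$ as the parents of $v$. Discard $v$ and the parameter sets containing it. Repeat until no variables remain.
3. Output the recorded DAG, together with all marginal independencies of $P$ that lie within its families.

For fixed $r$, this takes polynomial time.

To justify step 2, pass to the network given by Lemma 21 and order $v$ last. Delete $v$ and restrict the list to the other variables. Reduced graphs for sets not containing $v$ are unchanged, because R1 deletes $v$ before any other rule is used. The smaller network is therefore regular, and the marginal of $P$ is faithful to it. Its parameter sets are exactly those not discarded. By induction, step 2 runs to completion.

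At each removal, $v$ is independent of the other remaining variables given its recorded parents. These independencies, and those listed in step 3, hold for $P$ and hence throughout $M(N)$. Thus the output $N'$ satisfies $M(N)\subseteq M(N')$. Removability gives $\mathcal A(N')\subseteq\mathcal A(N)$. Lemma 19 completes the proof. $\square$

For tests of this size, an exponent linear in $r$ is necessary. A domain of independent variables differs from a domain with one full PI submodel on $r$ variables only in tests containing all those variables. A deterministic algorithm therefore needs at least $\binom nr/\binom{2r-1}{r}$ such tests.

Finally, the hypercube count can serve in a scoring metric, even when some of the competing networks are not regular.

**Corollary 23 (Consistent scoring metric).** *Let $P$ be faithful to a regular network $N$. Given $m$ independent samples, score each PI network $N'$ over $V$ by the supremum of the log-likelihood on $M(N')$ minus $\lambda_mh(N')$, where $\lambda_m\to\infty$ and $\lambda_m/m\to0$. With probability tending to one, every network of highest score is regular and has the model $M(N)$.*

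**Proof.** Up to repetitions in the list, there are finitely many networks. Each model is closed in the open simplex. If $P\notin M(N')$, then $M(N')$ has positive distance from $P$. Its log-likelihood then falls short by order $m$, which outweighs the penalty.

If $P\in M(N')$, its log-likelihood lies between those of $P$ and of the empirical distribution. These differ by an amount bounded in probability, so the penalty eventually decides among such networks.

The independencies defining such an $N'$ hold for $P$, and therefore $M(N)\subseteq M(N')$. It follows that $h(N')\ge\omega(N)=h(N)$. In the case of equality, Lemma 7 and Theorem 14 show that $N'$ is regular with the model $M(N)$. $\square$

## 6. Conclusion

For strictly positive distributions over finite variables, a Bayesian network with additional marginal independencies satisfies

$$\omega(N)\le\sum_{S\in\mathcal A(N)}\ \prod_{i\in S}(D_i-1),$$

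with equality exactly when the network is regular. On this class, which includes the usual embeddings of PI submodels, the failure of composition does not prevent a graphical theory. There is a complete polynomial-time separation criterion, faithfulness holds almost everywhere, and models with bounded families can be learned in polynomial time from exact tests on a faithful distribution. Lemma 10 also bears on inference, since the distribution of a set of variables can be computed in its reduced graph.

Three questions remain. The first is to obtain finite-sample guarantees for the learning algorithm under a quantitative form of faithfulness. The second is whether the parameter sets alone determine a regular model, as they do for ordinary DAGs [21]. The third is whether a complete criterion exists when the underlying graph is a Markov network that is not decomposable.
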